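\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\fspan}{\operatorname{fspan}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\eps}{\varepsilon}

\title{Ideal PCA Measures Distance:\\ A Dimension-Free Kernel Nullstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal PCA (IPCA) tests whether a point lies on an algebraic data manifold by projecting its feature vector onto the feature span of the data. We determine what the length of this projection measures. For the Gaussian kernel and a complex algebraic set of dimension $r$ and degree $D$ at distance $R$, the squared length lies between $e^{-R^2}$ and $(2+m+R^2)^{Cm}e^{-R^2}$, where $m=(r+1)D$ and $C$ is absolute. The ambient dimension, the coefficients, the reach and the singularities do not enter. At the price of a constant depending only on $r$ and $D$, the exponent improves to $D+r-1$, which is optimal within a factor of three for $D\ge2$. We deduce that (a) IPCA with a polynomial kernel of degree $d\to\infty$ computes the distance to the Zariski closure of the data manifold with worst-case error of exact order $(D+r)\log d/d$, and (b) every projective variety satisfies a quantitative de Finetti theorem whose rate depends only on its dimension and degree.
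\end{abstract}

\section{Introduction}

Kernel PCA~\cite{SSM} replaces a data set by the linear span of its feature vectors. The distance of a new feature vector from this span has long served as a novelty score~\cite{Hof,DRT}, and its square is the posterior variance of a noiseless Gaussian process. Kir\'aly, Kreuzer and Theran~\cite{KKT} gave the score an algebraic meaning. For a polynomial kernel, the orthogonal complement of the feature span is a truncation of the vanishing ideal. Hence the certificate computed by their cross-kernel algorithm IPCA vanishes exactly on the data manifold, once the kernel degree is large enough.

They also suggest reading the \emph{size} of the certificate as closeness to the manifold, and their experiments on manifold learning and classification depend on that reading. There are two obstacles to justifying it.

{\bf (A)} The duality only separates zero from non-zero, and smoothness adds nothing. For an arc of the graph of $\exp$, the certificate of every polynomial kernel vanishes on the whole plane.

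{\bf (B)} Feature spans are unstable. They jump when components collide or singularities form. Estimates obtained from fixed equations or local charts therefore carry a condition number, which the learner does not know.

In this paper we show that dimension and degree alone control the certificate. Let the Zariski closure of the data manifold have dimension $r$ and degree $D$, and put $m=(r+1)D$.

{\bf (1)} The whole feature span captures a test point only polynomially better than the feature vector of the single nearest point does (Theorem~\ref{Thm:main}). As a result, IPCA of degree $d$ computes the squared sine of the angle to the Zariski closure with error $O(m\log d/d)$, in every ambient dimension (Theorem~\ref{Thm:poly}). For large $d$ the factor $m$ can be replaced by $D+r$, and this is sharp (Proposition~\ref{Prop:sharp}).

{\bf (2)} Every unit vector of the feature span has low-order moments close to those of a probability distribution on the variety (Theorem~\ref{Thm:definetti}). This gives a uniform convergence rate for optimization over a variety by a single eigenvalue computation.

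We first explain the ideas. Precise statements begin in Section~\ref{Sec:dual}, and all proofs are in the appendix.

{\bf Why one equation is not enough.}
Place the test point at the origin. We need a function of small norm that equals $1$ on the variety. Suppose the variety has an equation $f$ without zeros in the largest ball around the origin that it avoids. Then $1-f\cdot(\text{a Taylor polynomial of }1/f)$ will do. This is the classical proof of Tur\'an's first main theorem on power sums~\cite{Tur}. For $D$ points, a product of $D$ separating linear functions is such an equation. For a general variety of higher codimension, the available equations have additional zeros inside the ball. Combining them by the usual $L^2$ method costs an exponent of codimension times degree. This can be quadratic in $D$ even for a curve inside its own linear span.

{\bf Fibres help!}
We project the cone over the variety onto $\C^{r+1}$, so that each fibre consists of $D$ points. The product of separating linear functions for one fibre is not a symmetric function of these points, so it does not visibly come from an equation of the variety. Our key step, Lemma~\ref{Lem:local}, shows that it is the restriction of a global equation of degree $4D$ and controlled size, however closely the sheets approach each other. These equations need to be combined only along the $r+1$ base directions, which we do with Berndtsson's division formula~\cite{Ber,And}.

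{\bf From earlier work to this paper.}
Altschuler and Parrilo~\cite{AP} bound the approximate rank of kernels on a variety by its dimension and degree. This concerns the size of the feature span, whereas we study its position. \L ojasiewicz inequalities~\cite{JKS} show that the certificate is not too close to zero, whereas we need it to be exponentially close to one. For smooth submanifolds of controlled geometry, the certificate has precise Bergman kernel asymptotics~\cite{Sun,Fin}, with constants depending on that geometry.

The Arveson--Douglas conjecture, recently proved in~\cite{BD,DFT}, concerns commutators on the same feature spans. Hilbert schemes and Gaussian division are used in~\cite{DFT}, and we claim no novelty for the compactness principle in our Lemmas~\ref{Lem:glue} and~\ref{Lem:div}. It enters only the bounds whose constants depend on $(r,D)$.

Quantitative de Finetti theorems are known for projective space and other highly symmetric varieties~\cite{CKMR,DJL,JWX}, and there they are stronger than ours. Derksen, Johnston and Lovitz~\cite{DJL} study the eigenvalue hierarchy for arbitrary varieties. We know of no earlier rate, or distance estimate, that depends polynomially on dimension and degree alone.

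\section{Some dualities for Gaussian and polynomial kernels}\label{Sec:dual}

We work over $\C$, because a feature span does not distinguish a real algebraic set $\calX\subseteq\R^n$ from its Zariski closure $V\subseteq\C^n$. Indeed, every component of $V$ contains a smooth real point, so an entire function vanishing on $\calX$ vanishes on $V$.

\begin{Def}
A non-empty algebraic set $V\subseteq\C^n$ has {\it type} $(r,D)$ if its irreducible components have dimension at most $r$ and their degrees add up to at most $D$. Throughout, $m=(r+1)D$.
\end{Def}

\subsection{Duality of certificates and interpolants}

Let $\calF$ be the space of entire functions with $\|g\|^2=\pi^{-n}\int|g|^2e^{-|z|^2}<\infty$, and let $\Phi(x)=\exp(\langle\cdot,x\rangle-|x|^2/2)$. Then $\langle g,\Phi(x)\rangle=g(x)e^{-|x|^2/2}$ and $|\langle\Phi(x),\Phi(y)\rangle|=e^{-|x-y|^2/2}$. On $\R^n$, the map $\Phi$ is a feature map of the Gaussian kernel.

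\begin{Def}
For $S\subseteq\C^n$, let $\fspan(S)$ be the closed span of $\Phi(S)$, and let $P_S$ be the orthogonal projection onto it. We put $B_S(x)=\|P_S\Phi(x)\|^2$ and call $1-B_S(x)$ the {\it certificate} of $x$.
\end{Def}

\begin{Prop}\label{Prop:dual}
(a) The number $B_S(x)$ increases with $S$ and is at least $e^{-\dist(x,S)^2}$. It is unchanged when an isometric complex affine embedding is applied to $S$ and $x$.\\
(b) We have $B_S(0)=\min\{\|g\|^2 \mid g\in\calF,\ g=1\text{ on }S\}$.
\end{Prop}

\subsection{Duality of Gaussian and polynomial feature spans}

The kernel $k_{\le d}(x,y)=(\theta\langle x,y\rangle+1)^d$ of~\cite{KKT} has the feature map $x\mapsto\hat x^{\otimes d}$, where $\hat x=(1,\sqrt\theta\,x)$. If $V$ has type $(r,D)$, then the closure of the cone over $\{\hat v\mid v\in V\}$ has type $(r+1,D)$. It therefore suffices to consider cones.

\begin{Def}
Let $W\ne\{0\}$ be an algebraic cone in $\C^\nu$, and let $S_d(W)$ be the span of the tensors $w^{\otimes d}$ with $w\in W$. For a unit vector $y$, let $b_d(y)$ be the squared length of the projection of $y^{\otimes d}$ onto $S_d(W)$. The {\it angle} $\delta(y)\in[0,\pi/2]$ is defined by $\sin\delta(y)=\dist(y,W)$.
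\end{Def}

\begin{Prop}\label{Prop:poisson}
For $\rho>0$ we have $B_W(\rho y)=e^{-\rho^2}\sum_{d\ge0}\rho^{2d}\,b_d(y)/d!$.
\end{Prop}

\section{Vanishing ideals and distance}

Our main theorem bounds how much the whole feature span can gain over the nearest point.

\begin{Thm}[Kernel Nullstellensatz]\label{Thm:main}
Let $V\subseteq\C^n$ have type $(r,D)$, let $x\in\C^n$, and let $R=\dist(x,V)$. Then $B_V(x)\ge e^{-R^2}$, and the following upper bounds hold for every $n$.\\
(a) {\rm (Effective Bound)} With an absolute constant $C$,
\[
B_V(x)\le(2+m+R^2)^{Cm}\,e^{-R^2}.
\]
(b) {\rm (Additive Exponent)} With a constant depending only on $r$ and $D$,
\[
B_V(x)\le C(r,D)\,(1+R^2)^{D+r-1}\,e^{-R^2}.
\]
(c) {\rm (Linear Components)} If $V$ is a union of $D$ affine subspaces, for instance $D$ points, then $B_V(x)\le\Pr[\,\mathrm{Poisson}(R^2)<D\,]$.
\end{Thm}

By (a), the certificate is at least $1-e^{-R^2/2}$ as soon as $R^2\ge C'm\log(2m)$. Thus a Gaussian process learns almost nothing beyond this distance from $V$, even from infinitely many exact observations on $V$. The source of (a) is a statement about the vanishing ideal, which extends Tur\'an's theorem from finite subsets of $\C$ to arbitrary varieties.

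\begin{Thm}\label{Thm:turan}
Let $V\subseteq\C^n$ have type $(r,D)$ and avoid the open unit ball. For every $j\ge2$ there are forms $q_i$ of degree $i$ such that
\[
q_{j+1}+\dots+q_{j+4D}=1\ \text{ on }V\qquad\text{and}\qquad\|q_i\|^2\le i!\,(m+j)^{Cm},
\]
where $C$ is absolute.
\end{Thm}

For polynomial kernels we obtain the following.

\begin{Thm}\label{Thm:poly}
Let $W$ be a cone of type $(r+1,D)$, and let $y$ be a unit vector.\\
(a) For every $d\ge1$, with an absolute constant $C$,
\[
0\le b_d(y)^{1/d}-\cos^2\delta(y)\le Cm\,\frac{1+\log d}{d}.
\]
(b) For $d\ge d_0(r,D)$, the factor $Cm$ can be replaced by $D+r+1$.\\
(c) If $W$ is a union of $D$ linear subspaces, then $b_d(y)\le\Pr[\,\mathrm{Bin}(d,\sin^2\delta(y))<D\,]$.
\end{Thm}

\begin{Rem}
(a) The distance to $V$ cannot be replaced by the distance to its real points. The real cubic $v^2=(u^2+\eta^2)(u-1)$, with $\eta>0$, has distance $1$ from the origin. Its closure contains $(\pm i\eta,0)$, so the Gaussian certificate of the origin is at most $\eta^2$. For real test points and unions of real affine subspaces, the two distances agree.\\
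(b) The constant $C(r,D)$ comes from a compactness argument and is not explicit. We do not know whether Theorem~\ref{Thm:main}.a holds with $D+r$ in place of $m$.
\end{Rem}

\section{The kernel Nullstellensatz and kernel learning}

Let $X$ be a sample that feature-spans $\calX$ for the kernel $k_{\le d}$. Let $Z$ be any set of points whose feature span contains that of $X$. Write $K_{XZ}$ and $K_{ZZ}$ for the cross-kernel and kernel matrices, and $\kappa_Z(x)$ for the row $(k_{\le d}(x,z))_{z\in Z}$.

\subsection*{The distance IPCA algorithm}

\begin{enumerate}
\item Compute $G=(K_{ZZ}^{+})^{1/2}$ and the matrix $Q$ of those right singular vectors of $K_{XZ}G$ that belong to non-zero singular values.
\item For a test point $x$, compute $b=|\kappa_Z(x)\,GQ|^2/k_{\le d}(x,x)$.
\item Output $1-b^{1/d}$.
\end{enumerate}

Step 1 is the uncentred IPCA of~\cite{KKT}. The row $\kappa_Z(x)G$ gives isometric coordinates for the projection of $\hat x^{\otimes d}$ onto the feature span of $Z$. Hence $b=b_d(\hat x/|\hat x|)$, and Theorem~\ref{Thm:poly} applies.

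\begin{Rem}
(a) In exact arithmetic, a degree $d=O(m\eps^{-1}\log(2m/\eps))$ makes the output $\eps$-close to $\sin^2\delta$, simultaneously for all test points.\\
(b) The feature rank is at most $D\binom{d+r}{r}$ by~\cite{Cha}. If $\calX$ is irreducible, that many generic samples suffice. For fixed $r$, this number is polynomial in $D$ and $1/\eps$ and does not depend on $n$.\\
(c) The projection onto $S_d(W)$ is a quantum measurement on $d$ copies of a state. Thus every algebraic property of pure states can be tested with perfect completeness from $O(m\eps^{-1}\log(2m/\eps))$ copies, against states with $\sin^2\delta\ge\eps$.
\end{Rem}

For noisy data one discards small singular values. The upper bounds survive this step.

\begin{Prop}\label{Prop:noise}
Let $x_1,\dots,x_N\in\R^n$ and $\eta^2=\sum_i\dist(x_i,V)^2$. Let $P$ project onto the uncentred principal directions of $\Phi(x_1),\dots,\Phi(x_N)$ with singular value at least $\eps$. Then, for $x\in\R^n$,
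\[
\max_i e^{-|x-x_i|^2/2}-\eps\;\le\;\|P\Phi(x)\|\;\le\;B_V(x)^{1/2}+\eta/\eps .
\]
\end{Prop}

The distance estimate also describes arbitrary vectors of the feature span. For a density matrix $\varrho$ on $(\C^\nu)^{\otimes d}$, let $\varrho_s$ denote its partial trace over all but $s$ factors.

\begin{Thm}[de Finetti theorem for varieties]\label{Thm:definetti}
Let $W$ be a cone of type $(r+1,D)$, let $1\le s\le d$ and $d\ge2$, and put $\Delta=C\sqrt{sm\log d/d}$ with a suitable absolute $C$.\\
(a) For every density matrix $\varrho$ supported on $S_d(W)$, there is a probability measure $\mu$ on the unit vectors of $W$ with
\[
\Big\|\varrho_s-\int(ww^*)^{\otimes s}\,d\mu(w)\Big\|_1\le\Delta .
\]
(b) Let $H$ be Hermitian on $(\C^\nu)^{\otimes s}$ with $\|H\|\le1$. The largest eigenvalue of the compression of $H\otimes I$ to $S_d(W)$ exceeds $\max\{\langle Hw^{\otimes s},w^{\otimes s}\rangle\mid w\in W,\ |w|=1\}$ by an amount in $[0,\Delta]$.
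\end{Thm}

\section{Validation on extremal examples}

Two real examples show that the rates are of the right order: colliding points on a line, and a sphere around the test point.

\begin{Prop}\label{Prop:sharp}
Let $D\ge2$.\\
(a) Theorems~\ref{Thm:main}.c and~\ref{Thm:poly}.c are best possible, already for $D$ collinear points.\\
(b) The exponent in Theorem~\ref{Thm:main}.b cannot be smaller than $\max(D-1,r/2)\ge(D+r-1)/3$.\\
(c) As $d\to\infty$, the supremum of $b_d^{1/d}-\cos^2\delta$ over cones of type $(r+1,D)$ and unit vectors is at least $\big(\frac{D+r-1}{6}-o(1)\big)\frac{\log d}{d}$.\\
(d) For $s=1$ and $d\ge2D$, the number $\Delta$ in Theorem~\ref{Thm:definetti} cannot be smaller than $\sqrt{(D-1)/(2d)}$.
\end{Prop}

By (a), the certificate can stay below $1/2$ up to $R^2$ of order $D$. Hence, for fixed $r$, the threshold $m\log(2m)$ is optimal up to the logarithm. By (d), the rate $1/d$ known for projective space does not hold uniformly over varieties of a given type.

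\section*{Appendix}

We write $U(a,\rho)$ for the open ball. Constants in $O(\cdot)$ are absolute.

{\bf A reduction.}
In Theorem~\ref{Thm:main}.a, Theorem~\ref{Thm:main}.b and Theorem~\ref{Thm:turan} we may assume that $x=0$, that $V$ has pure dimension $r$ and degree $D$, and that $n\le m$. To see this, first translate. Next replace each component $V_i$ of dimension $r_i$ by $V_i\times\C^{r-r_i}\times\{0\}\subseteq\C^{n+r}$. The new set contains $V\times\{0\}$ and has the same distance from $0$. An irreducible variety of dimension $r$ and degree $D_i$ has an affine span of dimension at most $r+D_i-1$. So the linear span of the new set has dimension at most $\sum_i(r+D_i)\le m$, and we work inside it. Composing a function with an orthogonal projection preserves its norm, and restricting it to a subspace does not increase its norm. Finally, lowering $D$ to the actual degree only strengthens the claims.

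{\bf An integral formula.}
We use the following result from~\cite{And}. Fix $w\in\C^\kappa$. Let $\iota$ be contraction with the vector field $2\pi i\sum_l(\lambda_l-w_l)\,\partial/\partial\lambda_l$, and put $\nabla=\iota-\dbar$. This is an antiderivation with $\nabla^2=0$. Let $\omega=\omega_0+\dots+\omega_\kappa$ be a smooth compactly supported form in $\lambda$, with $\omega_q$ of bidegree $(q,q)$. Then
\begin{equation}\label{Eq:and}
\nabla\omega=0\ \text{ and }\ \omega_0(w)=1\qquad\Longrightarrow\qquad\int\omega_\kappa=1 .
\end{equation}
The same holds for rapidly decreasing coefficients, since the boundary term of the formula on a large ball then tends to zero. We abbreviate $\sigma=(2\pi i)^{-1}\sum_l\bar\lambda_l\,d\lambda_l$, so that $\iota\sigma=|\lambda|^2-\langle w,\lambda\rangle$.

\begin{proof}[Proof (of Proposition~\ref{Prop:dual})]
Monotonicity is clear, and projecting onto a single $\Phi(s)$ gives the lower bound. An isometric affine embedding changes Gram matrices only by multiplying each feature vector by a phase. For (b), note that $\Phi(0)=1$, and that $g=1$ on $S$ if and only if $g-1\perp\fspan(S)$. The shortest such $g$ is $P_S1$.
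\end{proof}

\begin{proof}[Proof (of Proposition~\ref{Prop:poisson})]
Since $W$ is a cone, $\fspan(W)$ is the orthogonal sum over $d$ of the spans of the forms $\langle\cdot,w\rangle^d$ with $w\in W$. Up to conjugation and a factor $d!$, these forms have the same inner products as the tensors $w^{\otimes d}$. Now expand $\Phi(\rho y)$ by degree.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:turan})]
Let $W\subseteq\C^{n+1}$ be the closed cone over $\{1\}\times V$. It has pure dimension $\kappa=r+1$ and degree $D$, and its points $(z_0,z')$ satisfy $|z'|\ge|z_0|$. The convex set
\[
K=\{(1,z')\mid |z'|\le1-1/j\}
\]
therefore has distance at least $\eps=1/(2j)$ from $W$. Take $\ell$ from Lemma~\ref{Lem:proj} and $\Lambda=(m/\eps)^{O(D)}\ge 2m$ from Lemma~\ref{Lem:local}.

Let $(\chi_\alpha)$ be a smooth product partition of unity on a cubical grid in $\C^\kappa$ of mesh $h=\Lambda^{-2}/\sqrt{2\kappa}$. We choose it so that $\chi_\alpha$ is supported within distance $\Lambda^{-2}$ of the grid point $\alpha$, and $\sum_\alpha|\partial\chi_\alpha|=O(1/h)$ for each real partial derivative $\partial$. Keep the $\Lambda^{O(\kappa)}$ grid points with $|\alpha|\le5$, and let $f_\alpha(w,z)$ be the polynomial of Lemma~\ref{Lem:local} for $w_0=\alpha$. By Cauchy's estimate, its gradient in $w$ has length at most $\Lambda$ for $|w|\le6$ and $z\in K$. Hence
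\[
|f_\alpha(\lambda,z)|\ge1/\Lambda\qquad(\lambda\in\operatorname{supp}\chi_\alpha,\ z\in K).
\]

Fix $z\in K$ and put $w=\ell(z)$, so that $|w|\le2$. Define
\[
h_{\alpha l}=\int_0^1\frac{\partial f_\alpha}{\partial w_l}\big(w+\tau(\lambda-w),z\big)\,d\tau,
\qquad
\beta=\frac1{2\pi i}\sum_{\alpha,l}\frac{\chi_\alpha(\lambda)\,h_{\alpha l}}{f_\alpha(\lambda,z)}\,d\lambda_l .
\]
Since $\sum_lh_{\alpha l}(\lambda_l-w_l)=f_\alpha(\lambda,z)-f_\alpha(w,z)$, we have for $|\lambda|\le4$
\[
1-\nabla\beta=G+\dbar\beta,\qquad\text{where}\quad G=\sum_\alpha\chi_\alpha(\lambda)\frac{f_\alpha(w,z)}{f_\alpha(\lambda,z)} .
\]
The function $G$ and the coefficients of $\dbar\beta$ are bounded by $\Lambda^{O(1)}$, and $G=1$ at $\lambda=w$.

Let $\chi$ be a fixed radial cutoff that equals $1$ on $U(0,3)$ and is supported in $U(0,4)$. Put
\[
\gamma=\chi-\dbar\chi\wedge\sum_{l=1}^{\kappa}\frac{\sigma\wedge(\dbar\sigma)^{l-1}}{(\iota\sigma)^l}.
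\]
On the support of $\dbar\chi$ we have $|\iota\sigma|\ge3$. The sum equals $\sigma/\nabla\sigma$, which $\nabla$ maps to $1$. Hence $\nabla\gamma=0$.

Apply~\eqref{Eq:and} to $(G+\dbar\beta)^{\kappa+1}\wedge\gamma$. As $(\dbar\beta)^{\kappa+1}=0$, every term contains a factor $G$. Therefore $1=\int_{U(0,4)}G\,\Psi\,d\lambda$, where $\Psi(\lambda,z)$ is holomorphic in $z$ and $|\Psi|\le(\kappa\Lambda)^{O(\kappa)}=\Lambda^{O(\kappa)}$. For $z=(1,z')$ set
\[
F_\alpha(z')=f_\alpha(\ell(z),z),\qquad u_\alpha(z')=\int\frac{\chi_\alpha(\lambda)\Psi(\lambda,z)}{f_\alpha(\lambda,z)}\,d\lambda .
\]
The $F_\alpha$ are polynomials of degree at most $4D$ that vanish on $V$. On $U(0,1-1/j)$ the $u_\alpha$ are holomorphic, and we have $\sum_\alpha F_\alpha u_\alpha=1$ and $\sum_\alpha\sup|F_\alpha|\sup|u_\alpha|\le\Lambda^{O(\kappa)}$.

Let $T_\alpha$ be the Taylor polynomial of $u_\alpha$ of degree $j$, and put
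\[
q=1-\sum_\alpha F_\alpha T_\alpha=\sum_\alpha F_\alpha(u_\alpha-T_\alpha).
\]
The first expression shows that $q=1$ on $V$ and $\deg q\le j+4D$. The second shows that $q$ has no terms of degree at most $j$. On a ball around $0$, each homogeneous part of a holomorphic function is bounded by the supremum of the function. Thus $|q_i|\le(j+2)\Lambda^{O(\kappa)}$ on $U(0,1-1/j)$. Passing to the unit sphere costs a factor $(1-1/j)^{-j-4D}=2^{O(D)}$. So $|q_i|\le(m+j)^{O(m)}$ there. Finally, $\|q_i\|^2$ equals $i!\binom{n+i-1}{i}$ times the mean of $|q_i|^2$ over the sphere, and $\binom{n+i-1}{i}\le(m+i)^m$ because $n\le m$.
\end{proof}

The next two lemmas supply the projection and the equations used above.

\begin{Lem}\label{Lem:proj}
Let $W\subseteq\C^\nu$ be a cone of pure dimension $\kappa\ge1$ and degree $D$, and let $m=\kappa D$. There is a linear map $\ell:\C^\nu\to\C^\kappa$ of norm at most $1$ such that $|p|\le3m|\ell(p)|$ for all $p\in W$.
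\end{Lem}

\begin{proof}
The Chow form $\mathrm{Ch}(\ell)$ is a non-zero homogeneous polynomial of degree $m$ in $\ell$. It vanishes exactly when $\ker\ell$ meets $W\setminus\{0\}$. Choose $\ell$ maximizing $|\mathrm{Ch}|$ on the unit ball of the operator norm, and normalize the maximum to $1$. On the ball of radius $1+1/m$ we have $|\mathrm{Ch}|\le3$. By Cauchy's estimate, $\mathrm{Ch}$ is $3m$-Lipschitz on the unit ball. For a unit vector $p\in W$, the map $\ell(I-pp^*)$ lies in that ball, is a zero of $\mathrm{Ch}$, and has distance $|\ell(p)|$ from $\ell$. Hence $1\le3m|\ell(p)|$.
\end{proof}

It follows that $\ell:W\to\C^\kappa$ is a branched covering with $D$ sheets. We write $p_1(w),\dots,p_D(w)$ for the fibre over $w$, listed with multiplicities. Every point of the fibre occurs in this list. A symmetric polynomial of degree $e$ in these points is a polynomial of degree at most $e$ in $w$; see~\cite{Chi}.

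\begin{Lem}\label{Lem:local}
In the setting of Lemma~\ref{Lem:proj}, let $\nu\le m+1$ and $0<\eps\le1/2$. Let $K\subseteq U(0,2)$ be compact and convex with $\dist(K,W)\ge\eps$. Put $\Lambda=(m/\eps)^{CD}$ with a large absolute $C$. For every $w_0$ with $|w_0|\le5$ there is a polynomial $f(w,z)$ of degree at most $4D$ such that\\
(i) $f(\ell(z),z)=0$ for $z\in W$,\\
(ii) $|f(w,z)|\le\Lambda$ for $|w|\le7$ and $|z|\le2$,\\
(iii) $|f(w_0,z)|\ge2/\Lambda$ for $z\in K$.
\end{Lem}

\begin{proof}
Write $p_i=p_i(w_0)$, so that $|p_i|\le15m$.

{\it Clusters.} For a unit vector $v$, a random unit linear form $t$ satisfies $|t(v)|^2<u$ with probability at most $\nu u$. A union bound gives a unit form $t$ with $|t(p_i-p_l)|\ge|p_i-p_l|/(D\sqrt\nu)$ for all $i,l$. Put $t_i=t(p_i)$ and $\rho=\eps/(4D^2\sqrt\nu)$. Let $\Omega_a$ be the connected components of the union of the closed discs of radius $\rho$ around the $t_i$. We identify $a$ with the set of indices $i$ such that $t_i\in\Omega_a$.

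On $\partial\Omega_a$ we have $|\tau-t_i|\ge\rho$ for all $i$, and the boundaries have total length at most $2\pi\rho D$. For $i,l\in a$ we have $|t_i-t_l|\le2\rho D$, and hence $|p_i-p_l|\le\eps/2$. Pick $l\in a$. By convexity there is a unit linear form $\xi_a$ with $\operatorname{Re}\xi_a(z-p_l)\ge\eps$ on $K$. Consequently,
\begin{equation}\label{Eq:A}
A_a(z)=\prod_{i\in a}\xi_a(z-p_i)\qquad\text{satisfies}\qquad|A_a|\ge(\eps/2)^{|a|}\ \text{ on }K .
\end{equation}
We will construct $f$ with $f(w_0,z)=\prod_aA_a(z)$.

{\it Global equations.} Define polynomials $N_{a,l}$ of degree at most $D$ by
\[
\prod_{i=1}^D\Big(\tau-t(p_i(w))+s\,\xi_a(z-p_i(w))\Big)=\sum_{l=0}^DN_{a,l}(w,\tau,z)\,s^l .
\]
If $z\in W$, $w=\ell(z)$ and $\tau=t(z)$, then one factor vanishes identically in $s$, and so all $N_{a,l}$ vanish. Also $N_{a,0}(w_0,\tau,z)=\varphi(\tau)$, where $\varphi(\tau)=\prod_i(\tau-t_i)$.

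{\it Removing the other clusters.} Let $c_{a,l}(\tau,z)$ be the coefficient of $s^{|a|-l}$ in the power series $\prod_{i\notin a}(\tau-t_i+s\,\xi_a(z-p_i))^{-1}$. It is holomorphic in $\tau$ near $\Omega_a$ and is a polynomial of degree at most $D$ in $z$. Multiply this series by the preceding product at $w=w_0$ and compare coefficients of $s^{|a|}$. This gives
\begin{equation}\label{Eq:hensel}
A_a(z)=\sum_{l=0}^{|a|}N_{a,l}(w_0,\tau,z)\,c_{a,l}(\tau,z)\qquad(\tau\in\Omega_a).
\end{equation}

{\it Interpolating in $\tau$.} Abbreviate $t=t(z)$ and introduce the polynomials
\[
H=\frac{\varphi(\tau)-\varphi(t)}{\tau-t},\qquad
N'_{a,l}=\frac{N_{a,l}(w_0,\tau,z)-N_{a,l}(w_0,t,z)}{\tau-t}.
\]
Write $\oint_a$ for $(2\pi i)^{-1}\int_{\partial\Omega_a}d\tau$, and put $e_a(z)=\oint_aH/\varphi(\tau)$. Since $H$ is monic of degree $D-1$ in $\tau$, the residue theorem gives $\sum_ae_a=1$. We have the identity
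\[
\frac{H\,N_{a,l}(w_0,\tau,z)}{\varphi(\tau)}=\frac{H\,N_{a,l}(w_0,t,z)}{\varphi(\tau)}+N'_{a,l}-\frac{\varphi(t)\,N'_{a,l}}{\varphi(\tau)} .
\]
Multiply it by $c_{a,l}$, sum over $l$, and integrate. The middle term contributes nothing, by Cauchy's theorem. With~\eqref{Eq:hensel} we obtain
\[
e_aA_a=\sum_lN_{a,l}(w_0,t,z)\oint_a\frac{H\,c_{a,l}}{\varphi(\tau)}\;-\;\varphi(t)\sum_l\oint_a\frac{N'_{a,l}\,c_{a,l}}{\varphi(\tau)} .
\]
As $\varphi(t)=N_{a,0}(w_0,t,z)$, the right side has the form $\sum_lN_{a,l}(w_0,t,z)\,g_{a,l}(z)$ with polynomials $g_{a,l}$ of degree at most $2D$. Define
\[
f(w,z)=\sum_a\Big(\prod_{a'\ne a}A_{a'}(z)\Big)\sum_lN_{a,l}(w,t(z),z)\,g_{a,l}(z).
\]
This polynomial has degree at most $4D$ and satisfies (i). At $w=w_0$ it equals $(\sum_ae_a)\prod_aA_a=\prod_aA_a$, so (iii) follows from~\eqref{Eq:A}.

For (ii), let $|z|\le2$, $|w|\le7$ and $\tau\in\partial\Omega_a$. Then $|\varphi(\tau)|\ge\rho^D$ and $|\xi_a(z-p_i)|\le17m$. Cauchy's estimate on the circle $|s|=\rho/(34m)$ gives $|c_{a,l}|\le(2/\rho)^D(34m/\rho)^D$. The polynomials $A_a$, $N_{a,l}$, $H$ and $N'_{a,l}$ are bounded by $(2m)^{O(D)}$. Since $1/\rho=(m/\eps)^{O(1)}$, the claim follows.
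\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:main})]
The lower bound is Proposition~\ref{Prop:dual}.a.

First we prove (a). It is trivial for $R^2<2$. Otherwise apply Theorem~\ref{Thm:turan} to $V/R$ with $j=\lfloor R^2\rfloor$. The function $\sum_iq_i(z/R)$ equals $1$ on $V$. By Proposition~\ref{Prop:dual}.b,
\[
B_V(0)\le\sum_iR^{-2i}\|q_i\|^2\le(m+j)^{O(m)}\cdot4D\,(j+4D)^{4D}\,j!\,j^{-j}.
\]
Now use $j!\,j^{-j}\le e\sqrt j\,e^{-j}\le e^2R\,e^{-R^2}$.

Next we prove (b). Here and in Lemma~\ref{Lem:glue}, all constants $C$ may depend on $r$ and $D$, and hence on $n\le m$, but on nothing else. Let $\rho$ be the radius from that lemma, and fix $\alpha\in\C^n$. We claim that one can attach to each $z\in U(\alpha,\rho)$ points $x_1(z),\dots,x_e(z)\in V\cap U(\alpha,C)$, with $e\le D$ constant, so that
\begin{itemize}
\item symmetric entire functions of these points are holomorphic in $z$, and
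\item $z$ is one of these points whenever $z\in V$.
\end{itemize}

Translation and dilation preserve the type. So it suffices to prove the claim on $U(0,\eta)$, for some $\eta\in(0,1)$ depending only on $r$ and $D$. Apply Lemma~\ref{Lem:proj} to the cone over $\{1\}\times V$. Put $w_0=\ell(1,0)$ and write $p_i(w)=(p_{i0}(w),p_i'(w))$. Choose $c\in[1/4,1/2]$ at distance at least $1/(8D)$ from all $|p_{i0}(w_0)|$.

On the circle $|\tau|=c$, the polynomial $\prod_i(\tau-p_{i0}(w))$ has modulus at least $(8D)^{-D}$ at $w=w_0$, and at most $(7m)^D$ for $|w|\le2$. By Cauchy's estimate it has no zero on this circle for $|w-w_0|<\eta$, if $\eta$ is small enough. The sheets with $|p_{i0}|>c$ thus form a branched covering of $U(w_0,\eta)$. For these sheets put $x_i(z)=p_i'(w)/p_{i0}(w)$ with $w=\ell(1,z)$. These points lie in $V$ and have length at most $24m$. If $z\in V$, then $(1,z)$ lies on one of the chosen sheets. This proves the claim.

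Put $s=\langle z,\alpha\rangle$ and $s_i=\langle x_i(z),\alpha\rangle$. Let $L_z$ be the polynomial of degree less than $e$ that interpolates $\tau\mapsto\exp(-\tau)$ at $s_1,\dots,s_e$, with $L_z=0$ if $e=0$. Then $h_\alpha(z)=\exp(s)L_z(s)$ is holomorphic on $U(\alpha,\rho)$ and equals $1$ on $V$.

By the Hermite--Genocchi formula, all divided differences of $\exp(-\tau)$ at the nodes are bounded by $\max_i|\exp(-s_i)|$. Since $|s-s_i|\le C|\alpha|$, Newton's interpolation formula gives
\[
|h_\alpha(z)|\le C(1+|\alpha|)^{D-1}\max_i|\exp(s-s_i)| .
\]
Moreover, $2\operatorname{Re}(s-s_i)=|z|^2-|x_i|^2-|z-\alpha|^2+|x_i-\alpha|^2\le|z|^2-|x_i|^2+C$. Thus $a_\alpha=\sup|h_\alpha(z)|e^{-|z|^2/2}$ satisfies
\[
a_\alpha^2\le C(1+|\alpha|)^{2D-2}\exp\big(-\max(R,|\alpha|-C)^2\big),
\]
and $a_\alpha=0$ unless $\dist(\alpha,V)\le C$.

At most $C(1+T)^{2r}$ lattice points $\alpha\in\mathbb Z^{2n}$ with $|\alpha|\le T$ lie that close to $V$. This follows from the standard volume bounds~\cite{Chi}: the $2r$-dimensional volume of $V\cap U(p,T)$ is at most $D\pi^rT^{2r}/r!$ for every $p$, and at least $\pi^rT^{2r}/r!$ for $p\in V$. Summing over the ball of radius $R+C$ and the unit shells beyond it gives
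\[
\sum_\alpha a_\alpha^2\le C\sum_{l\ge0}(1+R+l)^{2D-2+2r}e^{-(R+l)^2}\le C(1+R^2)^{D+r-1}e^{-R^2}.
\]
Lemma~\ref{Lem:glue} and Proposition~\ref{Prop:dual}.b now yield (b).

Finally we deduce (c) from Theorem~\ref{Thm:poly}.c, whose proof below is independent. Let $x=0$ and $\theta=1/d$. The cone over $V$ then has $\sin^2\delta=R^2/(d+R^2)$. For a finite set $S\subseteq V$, the normalized Gram matrices of $S\cup\{0\}$ for the kernel $(1+\langle u,v\rangle/d)^d$ converge to the Gaussian one, which is invertible. Letting $d\to\infty$ in the binomial bound gives the Poisson bound for $B_S(0)$. Now take the supremum over $S$.
\end{proof}

Two further lemmas complete the proof of part (b).

\begin{Lem}\label{Lem:glue}
There are $\rho$ and $C$, depending only on $n$ and $D$, with the following property. Let $V\subseteq\C^n$ have type $(r,D)$. For $\alpha\in\mathbb Z^{2n}$, let $h_\alpha$ be holomorphic on $U(\alpha,\rho)$ and equal to $1$ on $V\cap U(\alpha,\rho)$. Put $a_\alpha=\sup|h_\alpha(\lambda)|e^{-|\lambda|^2/2}$. Then some $g\in\calF$ equals $1$ on $V$ and satisfies $\|g\|^2\le C\sum_\alpha a_\alpha^2$.
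\end{Lem}

\begin{proof}
We may assume that the sum is finite. Consider $(q,0)$-forms $F(\lambda,z)$ in $\lambda$ whose coefficients are holomorphic in $\lambda$ on a ball around $\alpha$ and polynomial in $z$. The {\it size} of $F$ is the supremum over $\lambda$ of $e^{-|\lambda|^2/2}$ times the largest coefficient of $F$ in powers of $z-\alpha$. Let $\iota$ be as in~\eqref{Eq:and}, with $w=z$. For $q\ge1$, call $F$ a {\it cycle} if $\iota F=0$ for all $z\in V$. For $q=0$, require instead that $F(z,z)=0$ at the points of $V$ in the ball.

{\it Claim.} For every $e$ there is $e'$ such that, for every radius $\rho_1$, there are $\rho_2$ and $C$ with the following property. For every cycle $F$ of $z$-degree at most $e$ on $U(\alpha,\rho_2)$, there is a form $F'$ of $z$-degree at most $e'$ on $U(\alpha,\rho_1)$ with $\iota F'=F$ for $z\in V$. Its size is at most $C$ times that of $F$.

To prove the claim, multiply by $\exp(|\alpha|^2/2-\langle\lambda,\alpha\rangle)$, whose modulus is comparable to $e^{-|\lambda|^2/2}$ on the ball, and translate. We may then take $\alpha=0$ and ignore the weight.

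The polynomial cycles of $z$-degree at most $e$ form a submodule $M$ of a free $\C[\lambda]$-module of bounded rank. For $q\ge1$, it is the kernel of a matrix of bounded size with entries of degree at most $1$. For $q=0$, it is the preimage of $\mathrm I(V)$ under $F\mapsto F(\lambda,\lambda)$. The set $V$ is cut out by polynomials of degree at most $D$. Radicals and syzygy modules have generators whose degrees are bounded in terms of the number of variables and the size and degree of the input~\cite{DS}. So $M$ is generated in bounded degree.

Every holomorphic cycle on a ball is a holomorphic combination of elements of $M$. This follows from Cartan's Theorem B, since analytic local rings are flat over the polynomial ring and $\mathrm I(V)$ generates the analytic vanishing ideal. Apply Lemma~\ref{Lem:div} after dilating $\lambda$ by $\rho_1$, which changes no degrees. It remains to treat polynomial cycles $F$ of bounded degree with bounded coefficients.

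Write such an $F$ in the variables $u=\lambda-z$ and $z$, and let $F^{(l)}$ be its part of degree $l$ in $u$. For $z\in V$ we have $\iota F^{(l)}=0$, and also $F^{(0)}=0$ if $q=0$. Euler's identity reads $(\iota\,\partial_u+\partial_u\,\iota)F^{(l)}=2\pi i(l+q)F^{(l)}$. Therefore
\[
F'=\sum_{l+q>0}\frac{\partial_uF^{(l)}}{2\pi i(l+q)}
\]
proves the claim.

Now let $(\chi_\alpha)$ be a smooth partition of unity by translates of one function, with $\chi_\alpha$ supported in $\alpha+[-1,1]^{2n}$. Put $F^\alpha=h_\alpha(\lambda)$. For $q=1,\dots,n$ and each tuple of lattice points whose cubes have a common point, use the claim to solve
\[
\iota F^{\alpha_0\dots\alpha_q}=\sum_{l=0}^q(-1)^lF^{\alpha_0\dots\widehat{\alpha_l}\dots\alpha_q}\qquad(z\in V).
\]
The right side is a cycle. For $q=1$ this is the hypothesis, and for $q>1$ the terms cancel in pairs after applying $\iota$. The degree bounds are fixed first, in increasing order of $q$. The radii are then chosen in decreasing order of $q$, so that all forms are defined near their cubes. This determines $\rho$. The size of $F^{\alpha_0\dots\alpha_q}$ is at most $C\sum_la_{\alpha_l}$. Put
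\[
F_q=(-1)^{q(q+1)/2}\sum\chi_{\alpha_0}\,\dbar\chi_{\alpha_1}\wedge\dots\wedge\dbar\chi_{\alpha_q}\wedge F^{\alpha_0\dots\alpha_q},\qquad F=F_0+\dots+F_n .
\]
Since $\sum\chi_\alpha=1$ and $\sum\dbar\chi_\alpha=0$, we have $\iota F_q=\dbar F_{q-1}$ for $z\in V$. Thus $\nabla F=0$ and $F_0(z,z)=1$ for $z\in V$.

Let $g(z)$ be the integral over $\lambda$ of the top-degree part of
\[
F\wedge\exp(-\nabla\sigma)=e^{\langle z,\lambda\rangle-|\lambda|^2}\,F\wedge\exp(\dbar\sigma).
\]
Estimating the integrand gives
\[
|g(z)|e^{-|z|^2/2}\le C\int(1+|z-\lambda|)^C\,e^{-|z-\lambda|^2/2}\sum_{|\alpha-\lambda|\le C}a_\alpha\;d\lambda .
\]
Hence $g$ is entire, and Young's inequality gives the norm bound. By~\eqref{Eq:and}, we have $g=1$ on $V$.
\end{proof}

The last lemma combines compactness with the classical division in a weighted $\ell^1$ norm; compare~\cite{Sha}.

\begin{Lem}\label{Lem:div}
For all $n$ and $e$ there is $C$ with the following property. Let $M\subseteq\C[\lambda_1,\dots,\lambda_n]^e$ be a submodule generated in degree at most $e$. Then $M$ contains at most $C$ elements $g_l$, with degrees and coefficients bounded by $C$, such that every bounded holomorphic combination $F$ of elements of $M$ on $U(0,C)$ can be written on $U(0,1)$ as $\sum_lu_lg_l$, with holomorphic $u_l$ and $|u_l|\le C\sup|F|$.
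\end{Lem}

\begin{proof}
Suppose that $M^1,M^2,\dots$ violate the statement for $C=1,2,\dots$. Let $M^k_i$ be the space of elements of $M^k$ of degree at most $i$, regarded as forms of degree $i$ with a new variable $\lambda_0$.

Gr\"obner bases of these modules have bounded degree. This follows from~\cite{Dub}, applied to the ideal generated by $M^k$ and all products of two basis vectors, viewed as new variables. So only finitely many functions $i\mapsto\dim M^k_i$ occur. After passing to a subsequence, this function is fixed and each $M_i^k$ converges to a subspace $L_i$. The sum $L=\bigoplus_iL_i$ is a graded submodule.

Take a homogeneous monic lexicographic Gr\"obner basis $g_l$ of $L$, with $\lambda_0$ as the smallest variable and with leading monomials $\mu_l$. Give $\lambda_0$ weight $1$. Give the other variables and the basis vectors weights at least $1$ that grow fast enough along the order. In the resulting weighted $\ell^1$ norm on coefficients, we then have $\|g_l-\mu_l\|_*<\frac12\|\mu_l\|_*$. Choose homogeneous elements $g_l^k$ of $\bigoplus_iM^k_i$ converging to $g_l$. They satisfy the same inequality for large $k$.

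Write each monomial divisible by some $\mu_l$ in one fixed way as $\lambda^\gamma\mu_l$, and map it to $\lambda^\gamma g_l^k$. Leave all other monomials fixed. In each degree $i$, this linear map is within $1/2$ of the identity. It sends the span of the divisible monomials injectively into $M_i^k$. That span has dimension $\dim L_i=\dim M_i^k$, so its image is all of $M_i^k$.

Setting $\lambda_0=1$, we see that every $F\in M^k$ equals $\sum_lu_lg_l^k$ with $\sum_l\|u_l\|_*\le2\|F\|_*$. We have $|u_l|\le\|u_l\|_*$ on $U(0,1)$. Cauchy's estimates give $\|F\|_*\le C'\sup_{U(0,C')}|F|$ with $C'$ independent of $k$. For a holomorphic combination, approximate its coefficients by Taylor polynomials and apply Montel's theorem. For large $k$ this contradicts the choice of $M^k$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:poly})]
Put $c=\cos^2\delta(y)$. Projecting onto a single $w^{\otimes d}$ gives $b_d\ge c^d$. If $c=0$, then $b_d=0$. Otherwise take $\rho^2=d/c$ in Proposition~\ref{Prop:poisson} and keep only the term of degree $d$. The point $\rho y$ has squared distance $R^2=d/c-d$ from $W$. Hence
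\[
b_d\le d!\,d^{-d}e^{d}\,c^d\cdot e^{R^2}B_W(\rho y)\le e\sqrt d\;c^d\cdot e^{R^2}B_W(\rho y).
\]
Apply Theorem~\ref{Thm:main} with type $(r+1,D)$. We obtain $b_d\le(d/c)^{\mu}c^d$, with $\mu=O(m)$ for $d\ge\max(m,2)$ and with $\mu=D+r+1$ for $d\ge d_0(r,D)$. For $d<\max(m,2)$, or for $\mu>d$, the claims are trivial.

Put $\gamma=\mu/d\le1$. Then $d^{-\gamma}b_d^{1/d}\le c^{1-\gamma}\le c+\gamma$. Since $b_d\le1$, it follows that
\[
b_d^{1/d}-c\le\gamma+1-d^{-\gamma}\le\gamma(1+\log d).
\]
This proves (a) and (b).

For (c), let $\Pi_1,\dots,\Pi_D$ be the projections onto the subspaces. We test the tensor factors one after another, and move to the next subspace after each failure. Formally, for a word $\omega\in\{0,1\}^d$ let $E_\omega=E_1\otimes\dots\otimes E_d$. Here $E_l=\Pi_i$ if $\omega_l=0$ and $E_l=I-\Pi_i$ if $\omega_l=1$, with $i=\min(D,1+\omega_1+\dots+\omega_{l-1})$.

The $E_\omega$ are mutually orthogonal projections with sum $I$. If $\omega$ has at least $D$ ones, then $E_\omega$ contains every factor $I-\Pi_i$, so it annihilates $S_d(W)$. Thus $b_d$ is at most the probability of fewer than $D$ ones under the distribution $\omega\mapsto|E_\omega y^{\otimes d}|^2$. Given the earlier letters, each letter is a one with probability at least $\sin^2\delta$. The binomial bound follows.
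\end{proof}

\begin{proof}[Proof (of Proposition~\ref{Prop:noise})]
We have $\|(I-P)\Phi(x_i)\|\le\eps$, which gives the lower bound. A unit vector $v$ in the range of $P$ equals $\sum_ic_i\Phi(x_i)$ with $|c|\le1/\eps$. By Proposition~\ref{Prop:dual}.a, $\|(I-P_V)\Phi(x_i)\|\le\dist(x_i,V)$. Therefore $\|(I-P_V)v\|\le\eta/\eps$, and so $|\langle v,\Phi(x)\rangle|\le B_V(x)^{1/2}+\eta/\eps$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{Thm:definetti})]
We combine the measurement argument of~\cite{CKMR} with Theorem~\ref{Thm:poly}.a. By passing to the span of $W$ we may assume $\nu\le m$. By convexity we may assume $\varrho=TT^*$ for a unit vector $T\in S_d(W)$. We may also assume $s\le d/2$, since otherwise $\Delta\ge2$.

Put $N_i=\binom{i+\nu-1}{i}$, and let $dy$ be the uniform probability measure on the unit sphere. Then $N_i\int(yy^*)^{\otimes i}dy$ is the projection onto symmetric tensors. Let $T_y$ be the contraction of $T$ with $y^{\otimes(d-s)}$, and let $d\mu_0=N_{d-s}|T_y|^2dy$. This is a probability measure, and $\varrho_s$ is the $\mu_0$-average of the pure states $T_y/|T_y|$. Their mean squared overlap with $y^{\otimes s}$ is
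\[
\frac{N_{d-s}}{N_d}=\prod_{i=d-s+1}^d\frac{i}{i+\nu-1}\ge1-\frac{2s\nu}{d}.
\]
Two pure states with squared overlap $u$ differ by $2\sqrt{1-u}$ in trace norm. Hence $\varrho_s$ is within $2\sqrt{2sm/d}$ of $\int(yy^*)^{\otimes s}d\mu_0$.

Since $T\in(\C^\nu)^{\otimes s}\otimes S_{d-s}(W)$, we have $|T_y|^2\le b_{d-s}(y)$. By Theorem~\ref{Thm:poly}.a and $N_{d-s}\le(d+1)^m$, the density of $\mu_0$ is at most
\[
\exp\Big(-\frac d2\sin^2\delta(y)+O(m\log d)\Big).
\]
So $\sin^2\delta(y)=O(m\log d/d)$ outside a set of $\mu_0$-measure at most $1/d$. Move each $y$ measurably to a nearest unit vector of $W$. This changes $(yy^*)^{\otimes s}$ by at most $2\sqrt s\,\sin\delta(y)$ in trace norm, which proves (a).

For (b), the vectors $w^{\otimes d}$ give the lower bound. Part (a), applied to a top eigenvector, gives the upper bound.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{Prop:sharp})]
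For (a), take $V=\{0,\eta,\dots,(D-1)\eta\}\subseteq\R$ and $x=-R$. As $\eta\downarrow0$, divided differences show that $\fspan(V)$ tends to the space of polynomials of degree less than $D$. Hence $B_V(x)\to e^{-R^2}\sum_{i<D}R^{2i}/i!$.

Similarly, let $W\subseteq\C^2$ consist of the lines through $e_0-l\eta e_1$ for $0\le l<D$. Let $u_l$ be the normalized symmetrization of $e_0^{\otimes(d-l)}\otimes e_1^{\otimes l}$. Then $S_d(W)$ tends to the span of the $u_l$ with $l<D$. For $y=\cos\delta\,e_0+\sin\delta\,e_1$ with $0<\delta<\pi/2$, the value $b_d(y)$ tends to the binomial bound.

For (b), part (a) shows that the exponent is at least $D-1$. Next let $V=\{z\in\C^{r+1}\mid\sum z_l^2=R^2\}$, which has distance $R$ from $0$. Let $u$ be uniform on the real unit sphere. Projecting onto the vector $\mathbb E\,\Phi(Ru)$ gives
\[
B_V(0)\ge\frac{e^{-R^2}}{\mathbb E\,e^{-R^2(1-u_1)}}\ge c_r\,R^re^{-R^2}\qquad(R\ge1).
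\]
So the exponent is at least $r/2$.

For (c), take $\delta=\pi/4$. The first example gives, in the limit, $2^db_d\ge\binom d{D-1}$. For the cone over the sphere with $R=1$ and for $y=(1,0)$, projecting onto $\mathbb E\,(1,u)^{\otimes d}$ gives $2^db_d\ge2^d/\mathbb E(1+u_1)^d\ge c_r'\,d^{r/2}$. Now use $b_d^{1/d}-\frac12\ge\frac1{2d}\log(2^db_d)$.

For (d), use the colliding lines, with $H=e_0e_1^*+e_1e_0^*$ and $T=(u_{D-2}+u_{D-1})/\sqrt2$. The maximum of $\langle Hw,w\rangle$ over unit vectors of $W$ tends to $0$, while
\[
\langle(H\otimes I)T,T\rangle=\frac{\sqrt{(D-1)(d-D+2)}}{d}\ge\sqrt{\frac{D-1}{2d}} .\qedhere
\]
\end{proof}

\end{document}
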